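# A Short Analysis of the Partial-Star Heuristic for Routing with Multiport Terminals

Claude

*Autonomous unpublished manuscript*

***Abstract*—Routing a net whose $k$ terminals each offer several ports is modeled by the group Steiner problem. Helvig, Robins, and Zelikovsky proved that a greedy heuristic for this problem, on undirected graphs with nonnegative edge costs, has performance ratio $2(2+\ln(k/2))\sqrt{k}$. We give a short, self-contained proof of the stronger ratio $\sqrt{k(1+\ln k)}$ for the same heuristic. The proof neither partitions the optimal tree nor compares it with a tree of bounded depth. It sums the inequalities satisfied by the greedy choice over the edges of the optimal tree, which bounds the sum of the squared prices paid by the groups.**

***Index Terms*—Approximation algorithms, dual fitting, greedy heuristics, group Steiner problem, multiport terminals, routing.**

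## I. Introduction

A terminal in a circuit layout can often be reached at any of several ports. A router must then choose the ports as well as the wires that join them. Reich and Widmayer [13] modeled this task as follows.

**The Group Steiner Problem:** the input is a connected undirected graph $G=(V,E)$ with edge costs $c\ge 0$, together with $k\ge1$ nonempty groups $N_1,\dots,N_k\subseteq V$. The goal is a cheapest tree in $G$ that meets every group. We write $OPT$ for its cost.

Helvig, Robins, and Zelikovsky [9], following their work with Bateman [1], analyzed a heuristic that repeatedly adds a *partial star* of minimum *norm*. Their main theorem [9, Theorem 2] bounds the cost of its output by

$$2\,\bigl(2+\ln(k/2)\bigr)\sqrt{k}\cdot OPT. \tag{1}$$

Their proof has two stages. The first roots an optimal tree at a center, divides its leaves into blocks, and counts how often edges are reused. This yields a tree of depth two and cost at most $2\sqrt k\cdot OPT$. The second stage shows that the heuristic finds a minimum-norm partial star, and then compares its output with the best tree of depth two by a covering argument.

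The combination of depth reduction and greedy covering also underlies [14], [3], and [10], and Kortsarz and Peleg [12] use a related greedy method. In particular, Charikar *et al.* [3] obtain ratio $O(\sqrt k)$ at depth two with a different greedy rule. The shortest earlier argument that we know for bounds of this kind cuts the optimal tree, or its Euler tour, into about $\sqrt k$ pieces and compares the greedy choice with the best piece.

Other algorithms have polylogarithmic ratios. The first is due to Garg, Konjevod, and Ravi [7]. After recent progress by Chen and Zhu [4] and by Hajiaghayi and Yun [8], Belgi and Nutov [2] reached $O(\log^2 k)$. These guarantees are asymptotically much better than (1), but their proofs are considerably longer and do not concern the heuristic of [9].

In this paper, we show directly that the heuristic of [9] returns a tree of cost at most

$$\sqrt{k(1+\ln k)}\cdot OPT.$$

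This is less than half of (1) for every $k$ when $OPT>0$. The proof needs no center, partition, block size, or comparison tree of depth two, and it invokes no result beyond the Cauchy–Schwarz inequality.

Some of its ingredients are standard. Sharing the cost of a greedy step among the elements it covers, and the resulting logarithmic estimate, go back to the analysis of set cover [5]. The inequality in Lemma 1 is the dual constraint for facility location, used for greedy algorithms by Jain *et al.* [11]. The step that we have not found in earlier work is Lemma 2, which turns these constraints into a bound on a sum of squares.

Section II describes the heuristic. Section III contains the entire proof. Section IV applies the same argument to the greedy rule of [3] and to directed graphs, and Section V concludes.

## II. The Partial-Star Heuristic

In this section, we restate the heuristic of [9, Figs. 8, 10, and 12]. Let $d(u,v)$ be the shortest-path distance in $G$, and let $d(v,N_i)$ be the distance from $v$ to the nearest node of $N_i$. We write $x^+=\max(x,0)$.

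Fix a root $r$ and put $w_i=d(r,N_i)$. Groups with $w_i=0$ are joined to $r$ at no cost and play no further part. A *partial star* $(v,J)$ consists of a node $v$ and a nonempty set $J$ of indices of the other groups. It joins $r$ to $v$, and $v$ to each group in $J$, along shortest paths. Its cost and norm are

$$cost(v,J)=d(r,v)+\sum_{i\in J}d(v,N_i),\qquad norm(v,J)=\frac{cost(v,J)}{\sum_{i\in J}w_i}.$$

Fig. 1 gives the heuristic. Ties may be broken arbitrarily.

> **Input:** A graph $G$ and groups $N_1,\dots,N_k$
> **Output:** A tree meeting every group
>
> **For** each root $r\in V$ **do**
> 1. Set $M\leftarrow\{i: w_i>0\}$.
> 2. **While** $M\ne\emptyset$ **do**
>    - For each $v\in V$, sort $M$ by nondecreasing $d(v,N_i)/w_i$. The *candidates* are the partial stars $(v,J)$ in which $J$ is a nonempty prefix of the order for $v$.
>    - Select a candidate $(v,J)$ of least norm, and set $M\leftarrow M\setminus J$.
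>
> **Output** the cheapest of the solutions found for the different roots.

Fig. 1. The partial-star heuristic of [9].

Let $A(r)$ be the sum of the costs of the partial stars selected for the root $r$. These stars, together with the free connections, form a connected subgraph that meets every group. Any spanning tree of this subgraph costs at most $A(r)$. Hence the output costs at most $\min_r A(r)$, whether the roots are compared before or after a spanning tree is taken.[^1]

Each root requires at most $k$ iterations. Once the distances are known, the total time is therefore $O(|V|^2k^2\log 2k)$.

[^1]: In [9], each port is first replaced by a pendant copy attached at zero cost. This gives another instance with the same $k$ and $OPT$, so our analysis applies with or without that step.

## III. The Performance Bound

In this section, we record what the greedy choice implies at a single node (Lemma 1). We then sum this information over a tree (Lemma 2), and finally over the iterations (Theorem 1).

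*Lemma 1:* Consider an iteration that starts with the index set $M$ and selects a partial star of norm $\lambda$. Then $\lambda\le1$, and every node $v$ satisfies

$$\sum_{i\in M}\bigl(\lambda w_i-d(v,N_i)\bigr)^+\le d(r,v).$$

*Proof:* The candidates with $v=r$ have norm one, so $\lambda\le1$. Now fix $v$. The positive terms of the sum are those with $d(v,N_i)/w_i<\lambda$, so their indices form a prefix $J$ of the order for $v$. If $J$ is empty, the inequality is trivial. Otherwise $(v,J)$ is a candidate, and therefore

$$\lambda\sum_{i\in J}w_i\le d(r,v)+\sum_{i\in J}d(v,N_i).$$

Rearranging gives the claim. □

The next lemma has a simple picture. The $i$th term above is a tent with its peak at $N_i$. A tent of height $y$ has area at least $y^2/2$ along a path from the root to its peak. The tents, stacked together, fit under the function $d(r,\cdot)$, whose area over a tree of cost $L$ is at most $L^2/2$. The proof carries out this comparison edge by edge.

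*Lemma 2:* Let $T$ be a tree in $G$ of cost $L$ that contains $r$ and meets every group. Given numbers $y_i\ge0$ for $i\in M$, put $f_i(v)=(y_i-d(v,N_i))^+$. If $\sum_{i\in M}f_i(v)\le d(r,v)$ at every node $v$ of $T$, then

$$\sum_{i\in M}y_i^2\le L^2.$$

*Proof:* Direct the edges of $T$ away from $r$. On an edge $(u,v)$, the triangle inequality gives $f_i(v)-f_i(u)\le c(u,v)$, and so

$$f_i(v)^2-f_i(u)^2\le c(u,v)\bigl(f_i(u)+f_i(v)\bigr).$$

The hypothesis at $v=r$ forces $f_i(r)=0$, while $f_i=y_i$ on $N_i$. Sum the last inequality along a path in $T$ from $r$ to $N_i$. The left side telescopes to $y_i^2$. The right side is nonnegative on every edge, so we may extend its sum to all of $T$:

$$y_i^2\le\sum_{(u,v)\in T}c(u,v)\bigl(f_i(u)+f_i(v)\bigr).$$

Summing over $i\in M$ and using the hypothesis, we get

$$\sum_{i\in M}y_i^2\le\sum_{(u,v)\in T}c(u,v)\bigl(d(r,u)+d(r,v)\bigr). \tag{2}$$

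List the edges of $T$ in breadth-first order, and let $s_j$ be the total cost of the first $j$ edges. If $(u,v)$ is the $j$th edge, then $d(r,u)\le s_{j-1}$ and $d(r,v)\le s_j$. Its term in (2) is thus at most $(s_j-s_{j-1})(s_j+s_{j-1})=s_j^2-s_{j-1}^2$, and these bounds sum to $L^2$. □

The main result now follows by charging each group for the star that covers it.

*Theorem 1:* On every instance of the group Steiner problem with $k$ groups, the heuristic of Fig. 1 returns a tree of cost at most $\sqrt{k(1+\ln k)}\cdot OPT$. In particular, it satisfies (1).

*Proof:* Let $r$ be any node of an optimal tree, so that $w_i\le OPT$ for all $i$. It suffices to bound $A(r)$. If $OPT=0$, then $A(r)=0$. Otherwise, scale the costs so that $OPT=1$, which does not change any norm.

Suppose that iteration $t$ starts with the index set $M_t$ and selects a partial star of norm $\lambda_t$. Give each index $i$ removed in this iteration the *price* $p_i=\lambda_tw_i$. By the definition of the norm, $A(r)=\sum_ip_i$.

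Put $S_t=\sum_{i\in M_t}w_i^2$. This sequence decreases from $S_1\le k$ to zero, which it reaches after the last iteration. By Lemma 1, we have $\lambda_t\le1$, and Lemma 2 applies to the optimal tree with $y_i=\lambda_tw_i$ for $i\in M_t$. Hence $\lambda_t^2\le\min(1,1/S_t)$. Since $\min(1,1/s)$ is nonincreasing in $s$,

$$\sum_ip_i^2=\sum_t\lambda_t^2\,(S_t-S_{t+1})\le\int_0^k\min(1,1/s)\,ds=1+\ln k.$$

There are at most $k$ prices, so the Cauchy–Schwarz inequality gives $A(r)\le\sqrt{k(1+\ln k)}$. Finally, (1) follows from

$$\sqrt{1+\ln k}\le1+\ln k<2+\ln(k/2).\qquad\square$$

## IV. Unit Weights and Directed Graphs

We now give two further uses of Lemma 2. Neither is needed for Theorem 1.

First, replace each positive $w_i$ by one, both in the norm and in the sorting step. The heuristic then minimizes the cost per newly covered group, which is the depth-two rule of [3]. Its known $O(\sqrt k)$ ratio follows in a few lines.

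*Theorem 2:* With unit weights, $A(r)\le(2\sqrt k-1)L$ whenever a tree of cost $L$ contains $r$ and meets every group.

*Proof:* The displayed inequality of Lemma 1 was proved using only the positivity of the weights. In an iteration with $|M|=m$, Lemma 2 with $y_i=\lambda$ therefore gives $\lambda\le L/\sqrt m$. If the iteration covers $b$ groups, it costs $b\lambda\le L\sum_{j=m-b+1}^{m}j^{-1/2}$. Summing over the iterations yields

$$A(r)\le L\sum_{j=1}^kj^{-1/2}\le(2\sqrt k-1)L.\qquad\square$$

In the metric closure of $G$, every node of this solution lies within two edges of $r$. Thus the depth-two bound of [9, Theorem 1(2)], which is the starting point of the original proof, is a consequence of ours. It also holds for every root in an optimal tree, rather than only for a center.

Second, none of the proofs uses the symmetry of $d$. Suppose that $G$ is directed, that $r$ is prescribed, and that every group is reachable from $r$. Consider only partial stars of finite cost, and let $T$ be an arborescence rooted at $r$. Lemma 2 needs only the inequality $d(u,N_i)\le c(u,v)+d(v,N_i)$ for the arcs $(u,v)$ of $T$, and upper bounds on distances from $r$. Hence the ratios $\sqrt{k(1+\ln k)}$ and $2\sqrt k-1$ also hold relative to a cheapest arborescence from $r$ that meets every group. Taking groups of size one gives the directed Steiner tree problem, whose approximation is closely tied to depth reduction [14], [6].

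## V. Conclusion

We have proved the performance bound of Helvig, Robins, and Zelikovsky for their own heuristic, and improved it to $\sqrt{k(1+\ln k)}$. The optimal tree enters the argument essentially once, when its edge costs weight a sum of greedy inequalities. We have not determined whether the factor $\sqrt{1+\ln k}$ is necessary for this heuristic. It would also be interesting to know whether higher powers of the prices give an equally direct analysis of greedy algorithms of depth greater than two.
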